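# Dropping the Lagrange term in the monotone single index model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simple score estimator of the index solves an equation from which a Lagrange multiplier has been eliminated. We show that this multiplier is of order $n^{-2/3}$, so it looks negligible, and ask what happens if the score is iterated without it. The resulting iteration is the Isotron algorithm. We prove that the omission turns the rate $\sqrt n$ into $n^{1/3}$. If each step uses a fresh sample of size $n$, we obtain the long-run limit distribution of the iterates, for every starting value and every constant step size. It is concentrated on one eigenspace of the derivative of the score, and is normal if that eigenspace is a line. The mean squared error is asymptotically the expected multiplier divided by the eigenvalue. We also prove a cube root lower bound when a single sample is reused.

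*AMS classification:* Primary 62G05, 62G20; secondary 60J05.

*Keywords:* single index model, Lagrange multiplier, Isotron, cube root asymptotics, edge of stability.

## 1. Introduction

We observe independent copies of a pair $(X,Y)$ satisfying
$$Y=\psi_0(\alpha_0^TX)+\varepsilon,\qquad E(\varepsilon\mid X)=0,$$
where $\alpha_0$ is an unknown unit vector in $\mathbb R^d$, $d\ge2$, and $\psi_0$ is an unknown nondecreasing function. For a unit vector $\alpha$, let $\hat\psi_{n,\alpha}$ be the nondecreasing least squares fit of the $Y_i$ on the $\alpha^TX_i$. The simple score is
$$S_n(\alpha)=\frac1n\sum_{i=1}^n\{Y_i-\hat\psi_{n,\alpha}(\alpha^TX_i)\}X_i .$$
Groeneboom [8] handles the restriction $\|\alpha\|=1$ by a Lagrange equation, which we write as $S_n(\alpha)+\lambda\alpha=0$ (his $\lambda$ has the opposite sign). The multiplier must then be
$$\lambda_n(\alpha)=-\alpha^TS_n(\alpha),$$
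and the simple score estimator (SSE) is an approximate solution of
$$S_n(\alpha)+\lambda_n(\alpha)\alpha=(I-\alpha\alpha^T)S_n(\alpha)=0.\tag{1.1}$$
Under the conditions of [2] and [8], the SSE is $\sqrt n$ convergent with limit $N(0,A^-\Sigma A^-)$, where
$$A=E\{\psi_0'(\alpha_0^TX)V_0V_0^T\},\qquad \Sigma=E\{\varepsilon^2V_0V_0^T\},\qquad V_0=X-E(X\mid\alpha_0^TX).$$

The multiplier leaves no trace in this limit. Balabdaoui and Groeneboom [1] obtain the same limit by minimizing $\|S_n(\alpha)\|$, with no Lagrange term. Moreover, the term is parallel to $\alpha$, and the isotonic fit does not depend on the length of $\alpha$. So it is natural to ask whether a search that follows the score needs the Lagrange term at all. Without it, the search is
$$w_{t+1}=w_t+S_n(\alpha_t),\qquad \alpha_t=w_t/\|w_t\|,\qquad t=1,2,\dots,\tag{1.2}$$
where $\alpha_t$ is some fixed unit vector if $w_t=0$. A constant step size in front of $S_n$ would only rescale the starting value.

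The iteration (1.2) is the Isotron of Kalai and Sastry [12]. For noisy data they draw a fresh sample at each step and bound the prediction error, summed over the iterates. Upper bounds for variants that reuse one sample were given by Kakade et al. [11] and Dai et al. [4]. The latter use the projection in (1.1), and report that omitting it often makes little difference in experiments. We know of no earlier limit distribution for (1.2).

We show that in the long run the omission changes the rate. Let $a$ be the largest eigenvalue of $A$, and let $\Lambda=\lim n^{2/3}E\lambda_n(\alpha_0)$. With fresh samples, an iterate chosen at random from the first $T\gg n^{2/3}$ satisfies
$$\|w_t\|\to_p a/2,\qquad n^{2/3}E\|\alpha_t-\alpha_0\|^2\to\Lambda/a .$$
Theorem 4.1 gives the full limit distribution. With the Lagrange term, the mean squared error is $O(1/n)$ (Section 5). Section 6 treats (1.2) on a single sample.

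The multiplier is an integrated distance between a cumulative sum diagram and its convex minorant. For a known ordering, the asymptotics of such distances are due to Wang [18] and Durot and Tocquet [6]. The mechanism behind our theorem is known in optimization as the edge of stability [3]. Closest to our setting are Lyu, Li and Arora [15], who treat deterministic gradient descent for a smooth scale invariant loss with weight decay. A local feedback description is given in [5], and gradient noise is added to it in [14]. In (1.2) there is no loss function and no weight decay, but the multiplier acts as one. Our limiting diffusion is the momentum part of the adaptive Langevin thermostat of Jones and Leimkuhler [10], whose normal invariant law is known. The main work is to prove that (1.2) reaches this regime from any starting value, and that rare large excursions do not contribute.

## 2. An illustrative example

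Take the example of [8]: $d=3$, $\psi_0(u)=u^3$, and $X$ and $\varepsilon$ independent and standard normal. Write $Q=I-\alpha_0\alpha_0^T$. Then $A=3Q$ and $\Sigma=Q$, so $A^-\Sigma A^-=Q/9$. Formula (3.2) below gives
$$\Lambda=\kappa\,\Gamma(1/6)\{4/(3\pi)\}^{1/6},$$
where $\kappa$ is a universal constant. By Theorem 4.1,
$$\|w_t\|\to_p3/2,\qquad n^{1/3}(\alpha_t-\alpha_0)\to_dN(0,\Lambda Q/6).$$

The following heuristic explains this. Near $\alpha_0$ the score is roughly $-3(\alpha-\alpha_0)$, so one step multiplies the error by $1-3/\|w_t\|$. We also have
$$\|w_{t+1}\|^2=\|w_t\|^2-2\|w_t\|\lambda_n(\alpha_t)+\|S_n(\alpha_t)\|^2.\tag{2.1}$$
If the error is of order $n^{-1/2}$, the last term is of order $1/n$ and the multiplier dominates it. The norm then decreases until it reaches $3/2$, where the factor is $-1$. The error starts to alternate in sign and to grow, until the two terms balance: $9\|\alpha_t-\alpha_0\|^2\approx3\Lambda n^{-2/3}$.

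## 3. The multiplier and the moments of the score

Throughout, $c$ and $C$ are positive constants that may change from line to line, and $n$ is large. We write $\|\cdot\|_q$ for the $L_q$ norm, $q\ge2$, and let constants depend on $q$. We assume:

- **A1.** $X$ has density $e^{-\Phi}$, where $\Phi$ is $C^2$ and $cI\le\nabla^2\Phi\le CI$.
- **A2.** $\psi_0$ is $C^2$, $\psi_0''$ grows at most polynomially, and $\psi_0'(u)\ge cu^2e^{-C|u|}$.
- **A3.** $E(|\varepsilon|^q\mid X)$ is bounded for each $q$, and $E(\varepsilon^2\mid X=x)$ is positive and continuous in $x$.

These conditions cover Section 2, binary responses with a logistic link, and covariates without elliptic symmetry. They imply that $A$ and $\Sigma$ have null space $\mathbb R\alpha_0$.

Put $\delta=n^{-1/3}$ and $\langle u\rangle=1+|u|$. For a unit vector $\alpha$, put
$$h=\alpha-\alpha_0,\qquad\theta=\|h\|,\qquad U=\alpha^TX,\qquad U_0=\alpha_0^TX.$$
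Let $f_\alpha$ be the density of $U$, and define
$$m_\alpha(u)=E(X\mid U=u),\quad\psi_\alpha(u)=E(Y\mid U=u),\quad V=X-m_\alpha(U),\quad e=Y-\psi_\alpha(U).$$
The population score is $\phi(\alpha)=E(Ve)$. Since $\alpha^TV=0$, we have $\alpha^T\phi(\alpha)=0$.

**Lemma 3.1.** *There is a $\theta_0>0$ such that, uniformly for $\theta\le\theta_0$:*

*(a) $f_\alpha$, $m_\alpha$ and $\psi_\alpha$ are $C^2$ in $(\alpha,u)$, with $\|m_\alpha'\|\le C$ and $|\psi_\alpha(u)|+|\psi_\alpha'(u)|\le C\langle u\rangle^C$. For every interval $\mathcal I$ with endpoint $u$, $E(|Y|^q+\|X\|^q\mid U\in\mathcal I)\le C\langle u\rangle^C$.*

*(b) $\psi_\alpha$ is increasing, and $|\psi_\alpha(s)-\psi_\alpha(u)|\ge\gamma(u)\min(|s-u|,1)$, where $\gamma(u)=c(u-u_\alpha)^2e^{-C|u|}\le1$ and $|u_\alpha|\le C$.*

*(c) There is a vector $B$ of quadratic forms such that, as $\theta\to0$,*
$$\phi(\alpha)=-Ah+B(h)+o(\theta^2),\qquad\alpha_0^TB(h)=h^TAh.\tag{3.1}$$

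*Proof.* Given $U=u$, the law of $X$ is uniformly log-concave on a hyperplane, so $V$ is uniformly subgaussian. Run the Langevin diffusions on $\alpha^\perp$ belonging to two values $u<u'$ with the same Brownian motion. By A1, their distance $y$ satisfies $\dot y\le-cy+C(u'-u)$. Letting time tend to infinity gives a coupling of the two conditional laws with $\|X'-X\|\le C(u'-u)$. Hence $\|m_\alpha'\|\le C$.

Write the conditional expectations as ratios of integrals, in coordinates that rotate smoothly with $\alpha$. Differentiating twice under the integral produces only factors of polynomial growth. This gives the smoothness and the bounds on $\psi_\alpha$ in (a). It also shows that $\phi(\alpha)=E(XY)-\int m_\alpha\psi_\alpha f_\alpha\,du$ is $C^2$. The density $f_\alpha$ is log-concave, so its hazard rate increases and $E(U_+^q\mid u<U\le s)\le E(U^q\mid U>u_+)\le C\langle u\rangle^q$. With the symmetric bound, this completes (a).

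For small $\theta_0$, the coupling satisfies $\alpha_0^T(X'-X)\ge(u'-u)/2$. So $\alpha_0^Tm_\alpha$ has slope at least $1/2$, and hence a bounded zero $u_\alpha$. By the coupling, A2 and the Cauchy–Schwarz inequality,
$$\psi_\alpha'(u)\ge\tfrac12E\{\psi_0'(U_0)\mid U=u\}\ge\frac{c\{\alpha_0^Tm_\alpha(u)\}^2}{E(e^{C|U_0|}\mid U=u)}\ge c(u-u_\alpha)^2e^{-C|u|}.$$
Integration gives (b).

Finally, $\phi(\alpha)=E\{V\psi_0(\alpha_0^Tm_\alpha(U)-h^TV)\}=-Ah+o(\theta)$. Taylor's formula in the coordinate $Qh$ gives the expansion in (c), with $B(h)=B(Qh)$. The identity for $\alpha_0^TB$ follows from $\alpha_0^T\phi=-h^T\phi$. ∎

Let $W$ be two-sided Brownian motion. Let $-\kappa<0$ be the expected value at zero of the greatest convex minorant of $W(x)+x^2$. With $f_0=f_{\alpha_0}$ and $\sigma^2(u)=E(\varepsilon^2\mid U_0=u)$, define
$$\Lambda=\kappa\int\Big\{\frac{2\sigma^4f_0}{\psi_0'}\Big\}^{1/3}du,\qquad b=\kappa\int m_{\alpha_0}'\Big\{\frac{2\sigma^4f_0}{\psi_0'}\Big\}^{1/3}du.\tag{3.2}$$
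Note that $\alpha_0^Tb=\Lambda$. Write $s_n(\alpha)=ES_n(\alpha)$ and $\ell_n(\alpha)=E\lambda_n(\alpha)$.

**Theorem 3.1.** *Assume A1–A3. Then $\lambda_n\ge0$, and:*

*(i) As $n\to\infty$ and $\alpha\to\alpha_0$, at arbitrary relative speeds,*
$$\delta^{-2}\{s_n(\alpha)-\phi(\alpha)\}\to-b,\qquad\delta^{-2}\ell_n(\alpha)\to\Lambda,\qquad n\operatorname{Cov}S_n(\alpha)\to\Sigma.$$

*(ii) For $\theta\le\theta_0$, $\|S_n(\alpha)-\phi(\alpha)\|_q\le Cn^{-1/2}$.*

*(iii) For each $\theta_1>0$, $\liminf_n\inf_{\theta\ge\theta_1}\alpha_0^Ts_n(\alpha)>0$.*

*Proof.* Write $\hat\psi=\hat\psi_{n,\alpha}$, and let $\mathbb P_n$ be the empirical measure. Put $\iota_{u,s}=1\{U\le s\}-1\{U\le u\}$. By the convex minorant characterization of $\hat\psi$,
$$D_n(u):=\mathbb P_n[\{Y-\hat\psi(U)\}1\{U\le u\}]=\inf_y\sup_s\mathbb P_n[(y-Y)\iota_{u,s}]\ge0,\tag{3.3}$$
and $D_n$ vanishes outside the range of the $U_i$. Integration by parts gives $\lambda_n=\int D_n\,du\ge0$.

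Choose $\hat s(u)$ such that $U_i\le\hat s(u)$ exactly when $\hat\psi(U_i)\le\psi_\alpha(u)$. This point minimizes
$$G_u(s)=\mathbb P_n[\{Y-\psi_\alpha(u)\}\iota_{u,s}],$$
and $D_n(u)\le-G_u(\hat s(u))$ by (3.3). Put $R_n(u)=\mathbb P_n[V\iota_{u,\hat s(u)}]$. In Steps 1–3 we take $\theta\le\theta_0$.

*Step 1: a representation.* With $L=(\log n)^{2/3}$, we claim that in every $L_q$,
$$S_n(\alpha)=\mathbb P_n(Ve)+\int_{-L}^L\{\psi_\alpha'R_n-m_\alpha'D_n\}\,du+O(n^{-1}L^C).\tag{3.4}$$
We may assume $\max|U_i|<L$. The probability of the complement is smaller than any power of $n$, and all terms have moments of polynomial size. We have
$$S_n=\mathbb P_n(Ve)-\mathbb P_n[V(\hat\psi-\psi_\alpha)(U)]-\int m_\alpha'D_n\,du.$$
If $\hat\psi$ is truncated at the levels $\psi_\alpha(\pm L)$, integration over level sets turns the second term into $\int_{-L}^L\psi_\alpha'R_n\,du$.

To bound the truncation error, number the observations by decreasing $U_i$ and condition on the $U_i$. The sequence $g_i=\{\hat\psi(U_i)-\psi_\alpha(L)\}_+$ is nonincreasing. The min-max formula gives $g_i\le\max_{j\ge i}|e_1+\dots+e_j|/j$. The inequalities of Doob and Rosenthal, on dyadic blocks, give $\|g_i\|_q\le CL^Ci^{-1/2}$. By summation by parts,
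$$\Big\|\sum_{j\le i<2j}V_ig_i\Big\|\le g_j\max_{l<2j}\Big\|\sum_{i=j}^lV_i\Big\|,$$
and the right side is $O(L^C)$ in $L_q$. There are $O(\log n)$ blocks, and the lower truncation is symmetric. This proves (3.4).

*Step 2: moment bounds.* Fix $u$, and let $\bar f=Ce^{-cu^2}$ bound $f_\alpha$ on $[u-1,u+1]$. Put $p(s)=E|\iota_{u,s}|$ and $\gamma=\gamma(u)$. By Lemma 3.1(b),
$$EG_u(s)\ge\tfrac12\gamma\,p(s)\min\{p(s)/\bar f,1\}.$$
Define
$$p_0=\min\Big[1,\max\Big\{\Big(\frac{\bar f^2}{n\gamma^2}\Big)^{1/3},\frac1{n\gamma^2}\Big\}\Big],\qquad\omega=\sqrt{p_0/n}.$$
Then $np_0\ge1$, and $EG_u(s)\ge\omega p(s)/(2p_0)$ whenever $p(s)>p_0$.

Let $Z_j$ be the supremum of $|G_u(s)-EG_u(s)|+\|\mathbb P_n(V\iota_{u,s})\|$ over $p(s)\le2^jp_0$. Symmetrization, the inequalities of Lévy and Rosenthal, and Lemma 3.1(a) give $\|Z_j\|_q\le C\langle u\rangle^C2^{j/2}\omega$.

Let $\hat\jmath$ be the least $j\ge0$ with $p(\hat s(u))\le2^jp_0$. Since $G_u(\hat s(u))\le0$, the event $\hat\jmath=j\ge1$ implies $Z_j\ge2^{j-2}\omega$. So, for every $q$,
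$$P(\hat\jmath=j)\le C\langle u\rangle^C2^{-jq/2}.\tag{3.5}$$
Also $D_n(u)+\|R_n(u)\|\le Z_{\hat\jmath}$. Summing over $j$ with the Cauchy–Schwarz inequality gives
$$\|D_n(u)\|_q+\|R_n(u)\|_q\le C\langle u\rangle^C\Big\{\delta^2(\bar f/\gamma)^{1/3}+\min\Big(\frac1{\sqrt n},\frac1{n\gamma}\Big)\Big\}.\tag{3.6}$$
The first term on the right contributes at most $C\delta^2|u-u_\alpha|^{-2/3}e^{-cu^2}$. The second has integral at most $n^{-3/4+o(1)}=o(\delta^2)$ over $[-L,L]$. Thus $S_n-\mathbb P_n(Ve)=O(\delta^2)$ in $L_q$. This proves (ii) and the covariance statement in (i).

*Step 3: local limits.* Let $\alpha\to\alpha_0$ and fix $u\ne0$. By the functional central limit theorem for local empirical processes [13], jointly and locally uniformly in $x$,
$$\delta^{-2}G_u(u+\delta x)\to_d\mathbb G(x)=\sigma\sqrt{f_0}\,W(x)+\tfrac12f_0\psi_0'x^2,\qquad\delta^{-2}\mathbb P_n(V\iota_{u,u+\delta x})\to_d\tilde W(x),$$
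and $\delta^{-1}\mathbb P_n\iota_{u,u+\delta x}\to_pf_0x$. Here the coefficients are evaluated at $u$, and $\tilde W$ is a centered vector Brownian motion. It is independent of $W$, because $E(V_0\varepsilon\mid U_0)=0$.

By (3.5), $\{\hat s(u)-u\}/\delta$ is tight, locally uniformly in $u\neq0$. Hence $\delta^{-2}R_n(u)\to_d\tilde W(\arg\min\mathbb G)$, which has mean zero.

Next put $y=\psi_\alpha(u)+\delta y'$ in (3.3). By the same tightness, $\delta^{-2}$ times the supremum converges to $\sup_x\{y'f_0x-\mathbb G(x)\}$, jointly for finitely many $y'$. These functions of $y'$ are convex, and the limit tends to infinity with $|y'|$, so their infima converge too. Thus $-\delta^{-2}D_n(u)$ converges in law to the convex minorant of $\mathbb G$ at zero. By Brownian scaling, its mean is $-\kappa(2\sigma^4f_0/\psi_0')^{1/3}$.

The bound (3.6) gives uniform integrability, both for fixed $u$ and in $u$. Taking expectations in (3.4) proves the first limit in (i). The second follows on multiplying by $\alpha^T$.

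*Step 4: proof of (iii).* Let $\tilde\psi$ be the isotonic fit of the noiseless values $\psi_0(U_0)$ on $U$. Both fits are projections on the same convex cone, so $\mathbb P_n(\hat\psi-\tilde\psi)^2\le\mathbb P_n[\varepsilon(\hat\psi-\tilde\psi)]$. With the observations ordered by $U_i$, summation by parts bounds the right side by
$$C\max_i(|Y_i|+|\varepsilon_i|)\cdot\max_j|\varepsilon_1+\dots+\varepsilon_j|/n.$$
Its expectation tends to zero uniformly in $\alpha$, so we may replace $\hat\psi$ by $\tilde\psi$.

Following [12], put $\vartheta=\psi_0^{-1}(\tilde\psi(U))$. This is nondecreasing in $U$ and constant on the blocks of the fit. Therefore
$$\alpha_0^Ts_n(\alpha)=E\,\mathbb P_n[(U_0-\vartheta)\{\psi_0(U_0)-\psi_0(\vartheta)\}]+o(1),$$
and every summand is nonnegative. Consider the open balls of radius $r=\theta_1^2/4$ around $h$ and $-h$. On the first, $U>0$ and $U_0\le-r$. On the second, $U<0$ and $U_0\ge r$. Either $\vartheta\ge0$ at all observations in the first ball, or $\vartheta\le0$ at all observations in the second. In that ball the summands are bounded away from zero. Both balls have probability at least $c$, which proves (iii). ∎

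We now decrease $\theta_0$ so that, for $\theta\le\theta_0$,
$$\|\phi\|\le C\theta,\qquad\alpha_0^T\phi\ge c\theta^2,\qquad\|s_n-\phi\|\le C\delta^2,\qquad\ell_n\ge c\delta^2.\tag{3.7}$$
Since $\|S_n\|^2\le\mathbb P_n\|X\|^2\,\mathbb P_nY^2$, we also have, on the whole sphere,
$$\alpha_0^Ts_n\ge c\theta^2-C\delta^2,\qquad E\|S_n\|^2+\ell_n+\|s_n+Ah\|\le C(\theta^2+\delta^2).\tag{3.8}$$

## 4. Consistency and asymptotic distribution of the Isotron

In this section each step of (1.2) uses a fresh sample of size $n$. The starting value $w_1$ is arbitrary and fixed. Let $T/n^{2/3}\to\infty$, and let $t$ be uniform on $\{1,\dots,T\}$, independently of the data. We write $w=w_t=\rho\alpha$ with $\rho=\|w\|$, and mark quantities at time $t+1$ by a subscript $+$. For bounded $g$, telescoping gives
$$Eg(w_+)-Eg(w)=O(\|g\|_\infty/T)=o(\delta^2).\tag{4.1}$$

We first prove consistency. For $r_\beta(w)=\|w-\beta\alpha_0\|$ we have
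$$E\{r_\beta^2(w_+)\mid w\}-r_\beta^2(w)=-2\rho\ell_n-2\beta\alpha_0^Ts_n+E(\|S_n\|^2\mid w).\tag{4.2}$$
By (3.8), this is at most $-2\rho\ell_n-\theta^2+C\delta^2$ for a large fixed $\beta$. Summing over time gives
$$E(\theta^2+\rho\ell_n)\le C\delta^2,\qquad E\|w_{T+1}\|\le C(1+T\delta^2)^{1/2}=o(T\delta^2).\tag{4.3}$$
So $\alpha_t$ is $n^{1/3}$ consistent, and $\rho$ is tight by (3.7). Telescoping again, and using $\rho_+\ge\rho-\lambda_n$, we get
$$E\,\alpha_0^Ts_n=o(\delta^2),\qquad E|\rho_+-\rho|\le E(\rho_+-\rho)+2E\ell_n\le C\delta^2.\tag{4.4}$$

Let $\mathcal E$ be the eigenspace of the largest eigenvalue $a$ of $A$. Let $k$ be its dimension and $\Pi$ the orthogonal projection on it. Consider the diffusion on $\mathcal E\times\mathbb R$ given by
$$d\eta=-\frac4az\eta\,ds+(\Pi\Sigma\Pi)^{1/2}d\mathbb B,\qquad dz=\Big(\frac4a\|\eta\|^2-\Lambda\Big)ds,\tag{4.5}$$
where $\mathbb B$ is standard Brownian motion.

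**Theorem 4.1.** *Assume A1–A3. The diffusion (4.5) has a unique invariant distribution. If $(\eta,z)$ has this distribution, then*
$$n^{1/3}\big(w_t-\tfrac a2\alpha_0\big)\to_d\eta+z\alpha_0,\qquad n^{1/3}(\alpha_t-\alpha_0,\ \alpha_{t+1}-\alpha_0)\to_d\tfrac2a(\eta,-\eta).$$
*Moreover,*
$$n^{2/3}E\|\alpha_t-\alpha_0\|^2\to\Lambda/a.\tag{4.6}$$
*Suppose that $\Pi\Sigma\Pi=\tau^2\Pi$, as is always the case if $k=1$. Then $\eta$ and $z$ are independent and normal, $z$ has mean $k\tau^2/(2\Lambda)$ and variance $a\Lambda/(4k)$, and*
$$n^{1/3}(\alpha_t-\alpha_0)\to_dN\Big(0,\frac{\Lambda}{ka}\Pi\Big).$$

**Remark 4.1.** The matrix $\Sigma$, which determines the variance of the SSE, appears neither in (4.6) nor in the last limit. Its place is taken by the multiplier.

The proof passes to the limit in (4.1). This requires uniform integrability of $\theta^2/\delta^2$. We show that the norm is rarely far below $a/2$, and that otherwise a large excursion is unlikely to start. The second point rests on the following deterministic lemma.

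**Lemma 4.1.** *There are $r_0>0$ and a smooth function $J$, with bounded second derivatives and $|J(w)|\le\|\Pi w\|^2/4$, such that*
$$F_\beta(w)=\sqrt{r_\beta^2(w)+J(w)}-\tfrac12(\alpha_0^Tw-\beta)$$
*has the following property. If $w=\rho\alpha$, $\beta\ge a/2$ and $r_\beta(w)\le r_0$, then $\theta\le\theta_0$ and*
$$F_\beta(w+\phi(\alpha))\le F_\beta(w)-c\theta^2.$$

*Proof.* Put $r=r_\beta(w)$ and $w'=w+\phi$. We have $\max(\rho,\beta)\theta\le2r$, and may assume $r>0$. Since $w^T\phi=0$ and $\alpha_0^T\phi=-h^T\phi$,
$$r_\beta^2(w')-r^2=\|\phi\|^2+ah^T\phi-(2\beta-a)\alpha_0^T\phi.$$
By (3.1),
$$\|\phi\|^2+ah^T\phi=-h^TA(aI-A)h+h^T(aI-2A)B(h)+o(\theta^3).$$
Put $h^\perp=(Q-\Pi)h$ and $K(h)=a(\Pi h)^TB(\Pi h)$. The quadratic term is at most $-c\|h^\perp\|^2$. The cubic term is $-K(h)+O(\|h^\perp\|\theta^2+\theta^4)$. So the right side is at most $-K(h)+o(\theta^3)$.

The cubic form $K$ has no fixed sign, and we use $J$ to cancel it. Let $J(w)=-4a^{-3}K(w)$ for small $\|\Pi w\|$, and cut it off smoothly as a function of $\Pi w$. We have $\Pi w=\rho\Pi h$ and $\Pi w'=(\rho-a)\Pi h+O(\theta^2)$, and both are $O(r)$. Hence
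$$J(w')-J(w)=K(h)\{1+12a^{-2}(\rho-a/2)^2\}+O(r^2\theta^2).$$
Here $|\rho-a/2|\theta\le Cr$ and $|\rho-a/2|\le\beta-a/2+r$. So the increment of $r_\beta^2+J$ is at most
$$-(c-Cr)(2\beta-a)\theta^2+o(r)\theta^2\le o(r)\theta^2,\qquad r\to0,$$
uniformly in $\beta$. By concavity, the square root increases by at most $o(1)\theta^2$. The linear term of $F_\beta$ decreases by $\frac12\alpha_0^T\phi\ge c\theta^2$. ∎

*Proof of Theorem 4.1.* Introduce the local variables
$$\xi=h/\delta,\qquad v=(w-\tfrac a2\alpha_0)/\delta,\qquad\eta=\Pi v=\rho\Pi\xi,\qquad\zeta=(\rho-a)\Pi\xi,$$
$$z=\alpha_0^Tv,\qquad\bar z=(\rho-a/2)/\delta=z+\tfrac12\rho\delta\|\xi\|^2.$$
By (4.3), the variables $\xi,\eta,\zeta$ are tight and $\bar z-z\to_p0$. One step of the iteration reads
$$v_+=v-A\xi+\delta\nu+N,\qquad\nu=\delta^{-2}(s_n+Ah),\qquad N=(S_n-s_n)/\delta.$$
By Theorem 3.1, (3.1) and (3.8),
$$\|\nu\|\le C(1+\|\xi\|^2),\qquad\nu=B(\xi)-b+o_p(1),\qquad N=o_p(1).\tag{4.7}$$

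*Step 1: an expansion.* Let $g(\eta,z)$ be bounded with three bounded derivatives, and regard it as a function of $v$. Then
$$\delta^{-1}E\{g(\eta_+,z_+)-g(\zeta,z)\mid w\}=\tfrac12\operatorname{tr}\{\Sigma\nabla^2g(\zeta,z)\}+\Gamma_g+o_{L_1}(1),\tag{4.8}$$
where $|\Gamma_g|\le\|\nabla g\|_\infty\|\nu\|$ and $\Gamma_g=\nabla g(\zeta,z)^T\nu+o_p(1)$.

To see this, add first $N$ and then $\delta\nu$ to $v-A\xi$, and let $\Gamma_g$ be the contribution of the second addition. For the first, use Taylor's formula on $\{\theta\le\theta_0\}$. There $N$ is conditionally centered, $\delta^{-1}E(NN^T\mid w)$ is bounded and tends to $\Sigma$ in probability, and $E(\|N\|^3\mid w)\le C\delta^{3/2}$. The event $\{\theta>\theta_0\}$ has probability $O(\delta^2)$, and on it the first contribution is $O(1/\delta)$.

*Step 2: norms far from $a/2$.* Let the subscript 1 denote the coordinate along any unit vector in $\mathcal E$. Let $\tau_1^2>0$ be the corresponding diagonal element of $\Sigma$. For $0<\epsilon<1$, put $H(x)=-\exp(-\sqrt{\epsilon^2+x^2})$. This function is even, with $|H|,|H'|\le1$ and $H'>0$ on $(0,\infty)$. It also satisfies
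$$H''(x)+1\ge(c/\epsilon)1\{|x|\le\epsilon\}.$$
Let $\chi:\mathbb R\to[0,1]$ be 1-Lipschitz, and apply (4.1) to $H(\eta_1)\chi(\bar z)$. By (4.4), $E|\chi(\bar z_+)-\chi(\bar z)|\le C\delta$. So (4.8) gives
$$\limsup_n\Big|E\,\chi(\bar z)\Big\{\frac{H(\zeta_1)-H(\eta_1)}\delta+\frac{\tau_1^2}2H''(\zeta_1)\Big\}\Big|\le C,\tag{4.9}$$
with $C$ independent of $\epsilon$. Note that $|\eta_1|-|\zeta_1|=\min(2\delta\bar z,a)|\xi_1|$.

First take $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. The quotient in (4.9) is nonnegative where $\chi>0$. It is at least $c_\epsilon M$ if $\bar z<-M\le-1$ and $\epsilon\le|\zeta_1|\le1/\epsilon$. Hence
$$\limsup_nP(\bar z<-M)\le C\epsilon+C_\epsilon/M+\limsup_nP(|\zeta_1|>1/\epsilon).$$
Next take the reflected $\chi$. The quotient is now nonpositive where $\chi>0$. It is at most $-c_\epsilon M$ if $\bar z>M$, $|\xi_1|\ge\epsilon$ and $|\eta_1|\le1/\epsilon$, so this event has probability at most $C_\epsilon/M+o(1)$. Letting $M\to\infty$ and then $\epsilon\to0$, we obtain, for every $x>0$,
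$$\lim_{M\to\infty}\limsup_n\big\{P(\bar z<-M)+P(\bar z>M,\ \|\Pi\xi\|>x)\big\}=0.\tag{4.10}$$

*Step 3: $\|\xi\|^2$ is uniformly integrable.* Let $\Delta=\min_{\beta\ge a/2}r_\beta(w)$. Since $\Delta/\delta\le\rho\|\xi\|+\max(-\bar z,0)$, the ratio $\Delta/\delta$ is tight by (4.10).

We extend Lemma 4.1 to the whole space by means of
$$\tilde F_\beta(w)=\sqrt{1+r_\beta^2(w)}-\tfrac12(\alpha_0^Tw-\beta),\qquad\beta\ge\beta_0,$$
where $\beta_0$ is large. If $\theta\le\theta_0$, then (3.7) gives $r_\beta(w+\phi)\le r_\beta(w)$, and hence $\tilde F_\beta(w+\phi)\le\tilde F_\beta(w)-c\theta^2$. If $\theta>\theta_0$, then (4.2) is negative by Theorem 3.1(iii), and Jensen's inequality gives
$$E\{\tilde F_\beta(w_+)\mid w\}\le\tilde F_\beta(w)-c.\tag{4.11}$$

For a small fixed $\epsilon_0>0$, define
$$F=\min\Big\{\min_{\beta\ge a/2}F_\beta,\ \epsilon_0\min_{\beta\ge\beta_0}\tilde F_\beta\Big\}.$$
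Since $r_\beta/3\le F_\beta\le2r_\beta$, the first entry lies between $\Delta/3$ and $2\Delta$. The second lies between $\epsilon_0/2$ and $\epsilon_0(1+2\Delta+2\beta_0)$. As $\theta\le\min(4\Delta/a,2)$, it follows that $c_1\theta\le F\le2\Delta$ for some $c_1>0$.

If the minimum is attained by some $F_\beta$, then $F\le\epsilon_0(1+6F+2\beta_0)$. For small $\epsilon_0$ this forces $r_\beta\le r_0$. So the function $F^*$, of the form $F_\beta$ or $\epsilon_0\tilde F_\beta$, that attains the minimum at $w$ satisfies the analogue of (4.11) if $\theta>\theta_0$. If $\theta\le\theta_0$, it satisfies
$$F^*(w+s_n)\le F(w)-c\theta^2+C\delta^2,$$
by (3.7) and the uniform Lipschitz continuity of these functions. We take $c$ so small that $c\theta^2\le F/2$.

Let $\Psi$ be convex and $C^2$, zero up to $M\delta$, and of slope one beyond $2M\delta$, with $\Psi''\le2/(M\delta)$. The Hessian of $F_\beta$ is $O(1/r_\beta)$, and that of $\tilde F_\beta$ is bounded. So the Hessian of $\Psi\circ F^*$ is bounded everywhere by $C/(M\delta)$. For $\theta\le\theta_0$, the score has conditional variance $O(\delta^3)$. Using $F\le F^*$ and expanding around $w+s_n$, we get
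$$E\{\Psi(F(w_+))\mid w\}\le\Psi(F(w)-c\theta^2+C\delta^2)+C\delta^2/M.$$
Hence, with constants independent of $M$,
$$E\{\Psi(F(w_+))\mid w\}-\Psi(F(w))\le-c\theta^21\{F\ge4M\delta\}+C\delta^21\{F\ge M\delta/2\}+C\delta^2/M.$$
This also holds for $\theta>\theta_0$, by (4.11) and $x-2M\delta\le\Psi(x)\le x$ for $x\ge0$. Summing over time gives
$$c\,E\big[\|\xi\|^21\{\|\xi\|\ge4M/c_1\}\big]\le CP(\Delta/\delta\ge M/4)+\frac CM+\frac{F(w_1)}{T\delta^2}.$$
Letting $n\to\infty$ and then $M\to\infty$ proves the claim.

*Step 4: the limit.* Along a subsequence, let $(\xi,\rho,z)$ converge in law, with $z$ taking values in $[-\infty,\infty]$. We use the same letters for the limit. By (4.10), $z>-\infty$. So $\rho\ge a/2$, with equality if $z$ is finite. Also $\xi\perp\alpha_0$.

We have $Qv=\rho Q\xi$ and $Qv_+=(\rho I-A)Q\xi+o_p(1)$. By (4.1), the limits $\rho\|\xi\|$ and $\|(\rho I-A)\xi\|$ have the same law. The second is at most the first, with strict inequality unless $\xi\in\mathcal E$. Thus $\xi\in\mathcal E$ almost surely, and (4.10) shows that $\xi=0$ on $\{z=\infty\}$. From (4.4), (4.7), (3.1) and Step 3,
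$$0=\lim E\,\alpha_0^T\nu=aE\|\xi\|^2-\Lambda.\tag{4.12}$$
This proves (4.6).

Let $\mu$ be the limit law of $(\eta,z)$, restricted to $\{z<\infty\}$. On this set $\xi=2\eta/a$ and $\zeta=-\eta$. Since $(\eta_+,z_+)=(\zeta,z)+o_p(1)$, relation (4.1) shows that $\mu$ is symmetric in $\eta$.

Let $g$ be as in Step 1, even in $\eta$, and zero for $|z|\ge M$. As $-\zeta=\eta-2\delta\bar z\Pi\xi$,
$$\delta^{-1}\{g(\zeta,z)-g(\eta,z)\}=-\frac4az\,\eta^T\nabla_\eta g(\eta,z)+o_p(1).$$
The left side is bounded by $C(1+\|\xi\|^2)$. For $\theta>1$ this is immediate. For $\theta\le1$ and $|z|\le M$, the norm $\rho$ is bounded and $|\bar z|\|\xi\|\le M\|\xi\|+\frac12\rho\theta\|\xi\|^2$.

Add this expansion to (4.8) and take expectations. By (4.1) the total tends to zero, and by Step 3 we may pass to the limit. The term $\nabla_\eta g^T\{B(\xi)-b\}$ is odd in $\eta$ and integrates to zero. We are left with $\int\mathcal Lg\,d\mu=0$, where
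$$\mathcal Lg=\tfrac12\operatorname{tr}(\Pi\Sigma\Pi\,\nabla_\eta^2g)-\frac4az\,\eta^T\nabla_\eta g+\Big(\frac4a\|\eta\|^2-\Lambda\Big)\partial_zg$$
is the generator of (4.5). For odd $g$ the same identity holds by symmetry.

Now take $g=Mg_0(z/M)$, with $g_0\in C_c^\infty$ and $g_0'(0)=1$, and let $M\to\infty$. This gives $E[(a\|\xi\|^2-\Lambda)1\{z<\infty\}]=0$. Subtracting it from (4.12) gives $\Lambda P(z=\infty)=0$. So $\mu$ is a probability measure.

*Step 5: the invariant distribution.* The diffusion has smooth coefficients. It does not explode, since $\mathcal L(\|\eta\|^2+z^2)=\operatorname{tr}(\Pi\Sigma\Pi)-2\Lambda z$. For such a diffusion, a probability measure with $\int\mathcal Lg\,d\mu=0$ for all $g\in C_c^\infty$ is invariant (Echeverría's theorem, [7, Theorem 4.9.17]).

The noise spans $\mathcal E$, and the double Lie bracket of $\partial_{\eta_1}$ with the drift is $(8/a)\partial_z$. By Hörmander's theorem [9], every invariant distribution has a smooth density. By controlling the noise we can move $\eta$ along any path, and $z$ increases for large $\eta$ and decreases for $\eta=0$. So every open set can be reached from every point. By the support theorem [16], every invariant distribution has full support. Two distinct ergodic ones would be mutually singular, which is now impossible. Hence $\mu$ is unique and the whole sequence converges. The statement on $\alpha_{t+1}$ follows from $v_+=-\eta+z\alpha_0+o_p(1)$.

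Finally, let $\Pi\Sigma\Pi=\tau^2\Pi$. Put $v_*=a\Lambda/(4k)$ and $z_*=k\tau^2/(2\Lambda)$, and consider the density proportional to
$$\exp\big[-\{\|\eta\|^2+(z-z_*)^2\}/(2v_*)\big].$$
It is invariant for the Ornstein–Uhlenbeck operator $\frac12\tau^2\operatorname{tr}\nabla_\eta^2-\frac4az_*\eta^T\nabla_\eta$. The rest of $\mathcal L$ is the vector field $\frac4a(-(z-z_*)\eta,\ \|\eta\|^2-kv_*)$, whose product with this density has divergence zero. So this is the density of $\mu$. ∎

## 5. The iteration with the Lagrange term

For comparison, we keep the fresh samples but follow the left side of (1.1). For a fixed step size $\epsilon>0$, let $\tilde\alpha_{t+1}$ be the unit vector in the direction of
$$\tilde\alpha_t+\epsilon\{S_n(\tilde\alpha_t)+\lambda_n(\tilde\alpha_t)\tilde\alpha_t\}.$$

**Theorem 5.1.** *Assume A1–A3. Let $\epsilon$ be sufficiently small and $\|\tilde\alpha_1-\alpha_0\|\le\theta_0$. Then, for each $M>0$, $E\|\tilde\alpha_t-\alpha_0\|^2=O(1/n)$ uniformly for $(\log n)^2\le t\le n^M$.*

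*Proof.* The displayed vector has norm at least one, so normalizing it does not increase its distance to $\alpha_0$. For $\theta\le\theta_0$, (3.7) gives $\|h+\epsilon\phi\|\le(1-c\epsilon)\theta$. Since $(I-\alpha\alpha^T)\phi=\phi$, the next error is at most $(1-c\epsilon)\theta+\epsilon\|S_n-\phi\|$. By Theorem 3.1(ii), the probability of leaving $\{\theta\le\theta_0\}$ within $n^M$ steps is $O(n^{M-q/2})$ for every $q$. Up to the exit time, Minkowski's inequality bounds the $L_2$ norm of the error by $(1-c\epsilon)^{t-1}\theta_0+Cn^{-1/2}$. ∎

## 6. The Isotron on a single sample

The loss of rate does not depend on drawing new data.

**Theorem 6.1.** *Assume A1–A3, and use the same sample in all steps of (1.2). For each $p<1$ there is a $c_p>0$ such that, for large $n$, with probability at least $p$,*
$$\liminf_{T\to\infty}\frac1T\sum_{t=1}^T\|\alpha_t-\alpha_0\|^2\ge c_p\,n^{-2/3}\qquad\text{for all starting values } w_1.$$

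*Proof.* We use the maximal inequality [17, Theorem 2.14.1]: over a class of VC type, $E\sup|(\mathbb P_n-P)g|$ is at most $Cn^{-1/2}$ times the $L_2$ norm of an envelope. We first show that
$$\sup_{\theta\le\theta_0}\|S_n(\alpha)-\phi(\alpha)\|=o_p(\delta).\tag{6.1}$$
Let $\omega_n$ be the supremum of $\|(\mathbb P_n-P)[(1,X,Y,XY)1\{X\in\mathcal H\}]\|$ over half-spaces $\mathcal H$, including $\mathbb R^d$. Then $\omega_n=O_p(n^{-1/2})$. Extend $\hat\psi$ to a monotone step function on $\mathbb R$ with the same range. Then $\hat\psi(U)$ is a combination of indicators of half-spaces, with total weight at most $3\max|Y_i|$. So replacing $\mathbb P_n$ by $P$ in $S_n$ and $D_n$, with $\hat\psi$ held fixed, costs $o_p(n^{-2/5})$ uniformly.

Let $\bar D$ be the resulting version of $D_n$. The resulting version of $S_n$ is $\phi+\int m_\alpha\,d\bar D$. Since $EG_u\ge0$, (3.3) gives $0\le D_n(u)\le2(1+|\psi_\alpha(u)|)\omega_n$, as in Marshall's lemma. Hence $\bar D=o_p(n^{-2/5})$ uniformly on $[-L,L]$. Integration by parts on this interval, and the normal tail bound for $f_\alpha$ outside it, prove (6.1).

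Next we bound the multiplier from below. For $u\in[1,2]$, put
$$Z^\pm(u,\alpha)=\mathbb P_n[\{\psi_0(u)-Y\}\iota_{u,u\pm\delta}].$$
Distinguishing $y\le\psi_0(u)$ and $y\ge\psi_0(u)$ in (3.3) shows that $D_n(u)\ge\min(Z^-,Z^+)$. Hence
$$\lambda_n(\alpha)\ge\int_1^2\max\{0,\min(Z^-,Z^+)\}\,du.$$
At $\alpha_0$, the variables $\delta^{-2}Z^\pm(u,\alpha_0)$ have bounded moments. They converge to nondegenerate normal variables, which are independent for different signs or different $u$. So $\delta^{-2}$ times the integral converges in $L_2$ to a constant $c_0>0$.

For $\theta\le\epsilon\delta$ with $\epsilon\le1$, the summands of $Z^\pm$ at $\alpha$ and at $\alpha_0$ differ only if $U_0$ is within $\epsilon\delta\|X\|$ of $u$ or $u\pm\delta$. These differences form a class of VC type. Their means are $O(\epsilon\delta^2)$, and their envelope has second moment $O(\epsilon\delta)$. Therefore
$$E\sup_{\theta\le\epsilon\delta}|Z^\pm(u,\alpha)-Z^\pm(u,\alpha_0)|\le C\sqrt\epsilon\,\delta^2.$$
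With probability at least $1-C\sqrt\epsilon-o(1)$, we thus have $\lambda_n\ge c_0\delta^2/2$ throughout $\{\theta\le\epsilon\delta\}$. Fix $\epsilon$ so small that $1-C\sqrt\epsilon>p$.

By (6.1), (3.7) and the bound on $\|S_n\|$ preceding (3.8), $\theta\|S_n\|\le C\theta^2+o_p(\delta^2)$ uniformly on the sphere. Since $\lambda_n\ge0$ everywhere, with probability at least $p$,
$$\alpha_0^TS_n(\alpha)=-\lambda_n(\alpha)-h^TS_n(\alpha)\le C_\epsilon\theta^2-c_0\delta^2/4\qquad\text{for all }\alpha.$$
By (2.1), $\|w_T\|=O(\sqrt T)$ for the given sample. So the time average of $S_n(\alpha_t)$ tends to zero. Averaging the last inequality along the iterates proves the theorem. ∎

## 7. Conclusion

The Lagrange multiplier is too small to affect the limit distribution of the SSE. But it always has the same sign, so it accumulates in an iteration that does not remove it. It shrinks the iterate to the boundary of stability, and there sustains an oscillation whose amplitude is of the order of its square root. This is how a term of order $n^{-2/3}$ produces an error of order $n^{-1/3}$, which no constant step size avoids.

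There are two remedies. One can keep the Lagrange term, as in Section 5. One can also average two successive iterates, which by Theorem 4.1 cancels the term of order $n^{-1/3}$.

Theorem 4.1 concerns fresh samples and a randomly chosen iterate. We have not determined the limit distribution at a prescribed time, and for a single reused sample we have proved only the lower bound.
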